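# Differential semblance with exact moveout can have secondary minima: Layered acoustics

Claude

*Autonomous unpublished manuscript*

keywords: *differential semblance, moveout, local minima*

## ABSTRACT

With hyperbolic moveout, layered differential semblance has no secondary minima for noise free data in the high frequency limit. With exact moveout it can have arbitrarily many. One dead trace in the interior of a precritical spread suffices, for a suitable smooth velocity and a thin packet of reflectors. The barriers between the minima persist when the search ranges over all measurable velocities between fixed bounds. For trace weights that are full on a near and a far offset band and taper monotonically outside them, the threshold for this behavior is determined up to a constant factor.

## INTRODUCTION

Differential semblance estimates velocity by comparing the images made from neighboring traces (Symes and Carazzone, 1991). It is essentially the only quadratic measure of semblance that stays smooth at high frequency (Stolk and Symes, 2003). Its main global guarantee is due to Symes (1999): for a layered medium and noise free data, every stationary point is asymptotically a global minimizer. The proof replaces traveltime by its hyperbolic approximation, and counts the difference as noise. Apart from smoothness and a bound on stretch, it places no condition on the velocity, the reflectivity or the mute.

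One might expect the guarantee to survive when both the data and the trial model use the correct traveltime. I show that it does not, and locate the point at which it fails. All results concern primaries in the convolutional model, with offsets that are precritical for every trial velocity.

- **Secondary minima (Theorem 1).** Take a smooth background velocity that is not constant above some reflector. Suppose that the mute vanishes at a point of the reflection curve, between two points where it does not. Then an arbitrarily weak cyclic layering, with a thin packet of reflectivity, produces as many secondary minima as one likes. Their barriers exceed their floors by any prescribed factor, and no path through bounded measurable velocities avoids the barriers. A sufficiently small positive weight has the same effect as a zero.
- **The threshold (Theorem 2).** Let $X$ be the maximum offset and $\delta$ the width of the interval allowed for $v^2$. Suppose that the trace weight $\varphi$ equals one on a near and a far band and tapers monotonically outside them. Let $R=X^{-1}\int dx/\varphi$, integrated between the bands. If $\delta X^2\sqrt R$ exceeds one constant, some target has a secondary minimum behind a barrier. Below another constant, all sublevel sets are path connected for every smooth target.
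- **Parametrized models (Theorem 3).** For any mute that keeps a band of offsets alive, some affine family of squared velocities with $M$ parameters contains $M!-1$ secondary minima, for a suitable target and reflectivity.

I know of no earlier proof that such barriers occur for noise free layered data. A report of Stolk (2002) also concerns stationary points of differential semblance in layered media; I have not been able to consult it and do not use it.

The mechanism is a form of cycle skipping in which the cycle belongs to the velocity profile. Event slopes on a band of offsets determine the interval velocity between reflectors (compare Dix, 1955; Fomel, 2007). So the near and far bands each force a copy of the true layering into the trial model. With exact moveout, a change in the overburden can displace one copy relative to the other, at a cost incurred almost entirely between the bands. Where the copies overlap they must agree. This locks the displacement near a whole number of periods.

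Three older ideas enter. The freedom in the overburden reflects the ill conditioning of layered traveltime inversion (Baek and Demanet, 2011). Pinning a transition at a weak link is the idea behind the dumbbell examples of Matano (1979). The paths in Theorem 2 use the chattering construction of control theory (Young, 1969).

The first two sections set up the kinematics and the objective. The next four construct the example and draw its consequences. The last two treat the threshold and parametrized models.

## EXACT MOVEOUT

Write $s$ for vertical two-way time and $m=v^2$. Fix numbers

$$0<\underline m<\overline m,\qquad 0<\underline c<1,\qquad 0<t_1<s_1<s_2<\underline c\,t_2 .$$

The data window is $\Omega=[t_1,t_2]\times[0,X]$, and the reflectors lie in $[s_1,s_2]$. The maximum offset $X$ is any positive number for which

$$\bar p=X/(\underline m\,t_1)\quad\text{satisfies}\quad \overline m\,\bar p^2\le 1-\underline c^2 .$$

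The letter $C$ denotes constants that depend only on the fixed numbers, and on two parameters $\nu,N$ introduced later. In particular $C$ does not depend on $X$. Note that $X\le C$.

Let $\mathcal M$ be the set of measurable functions $m:[0,\infty)\to[\underline m,\overline m]$. Only the values on $[0,t_2]$ matter, and distance in $\mathcal M$ is measured in $L^1(0,t_2)$. For $0\le p\le\bar p$ put

$$c(m,p)=\sqrt{1-mp^2}\ \ge\underline c,\qquad \tau_m(s,p)=\int_0^s c(m(s'),p)\,ds' .$$

The ray with horizontal slowness $p$, reflected at $s$, returns at offset and time

$$\hat x_m=-\partial_p\tau_m=\int_0^s\frac{mp}{c},\qquad \hat t_m=\tau_m+p\,\hat x_m=\int_0^s\frac1c .$$

**Lemma 1:** For $m\in\mathcal M$ and $(t,x)\in\Omega$, exactly one pair $(s,p)=(Z_m(t,x),P_m(t,x))$ satisfies $\hat t_m=t$, $\hat x_m=x$. For all $s\ge0$ and $p\in[0,\bar p]$,

$$|s-Z_m|+X|p-P_m|\le C\big(|\hat t_m(s,p)-t|+X|\hat x_m(s,p)-x|\big).\tag{1}$$

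**Proof:** Let $\xi_m(t,p)$ be the value of $\hat x_m(s,p)$ at the $s$ for which $\hat t_m(s,p)=t$. This $s$ lies in $[\underline c\,t,t]$. Since $\partial_p\hat t_m=p\,\partial_p\hat x_m$, for continuous $m$ we have

$$\partial_t\xi_m=m(s)\,p,\qquad \partial_p\xi_m=c(m(s),p)^2\int_0^s\frac m{c^3}.\tag{2}$$

The first derivative is at most $CX$. The second lies in $[1/C,C]$ when $t\in[t_1,t_2]$. By approximation in $L^1$, the same bounds hold for difference quotients when $m$ is measurable.

Since $\xi_m(t,0)=0$ and $\xi_m(t,\bar p)\ge\underline m\bar pt_1=X$, existence and uniqueness follow. The same bounds give $|p-P_m|\le C(|\hat x_m-x|+X|\hat t_m-t|)$. Finally,

$$|s-Z_m|\le|\hat t_m(s,p)-\hat t_m(Z_m,p)|\le|\hat t_m(s,p)-t|+CX|p-P_m| .$$

**Q.E.D.**

By (1), for fixed $X$ both $Z_m$ and $P_m$ are Lipschitz functions of $(t,x,m)\in\Omega\times\mathcal M$. If $m$ is continuous they are $C^1$ in $(t,x)$, because the ray map has Jacobian $c\,\partial_p\hat x_m>0$. Differentiating $t=\tau_m(Z_m,P_m)+P_mx$ gives

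$$dt=c(m(Z_m),P_m)\,dZ_m+P_m\,dx.\tag{3}$$

Thus the stretch factor is at most $1/\underline c$. For $\sigma\in[s_1,s_2]$ and $x\in[0,X]$, the equation $Z_m(t,x)=\sigma$ defines the exact traveltime $t=T_m(\sigma,x)\in[s_1,s_2/\underline c]$.

## THE OBJECTIVE FOR NOISE FREE DATA

Let $m^*\in\mathcal M$ be a smooth target, and mark the quantities belonging to it with a star. The reflectivity has wavelength $2\pi\lambda$ and a smooth envelope $r$ supported in $[s_1,s_2]$. With a smooth amplitude $a(t,x)$, the data are

$$S_\lambda=2a\,r(Z^*)\cos(Z^*/\lambda).$$

Let $\phi$ be a smooth mute supported in the interior of $\Omega$. The objective of Symes (1999), with unit amplitude in the modeling and imaging operators, is

$$J_\lambda[m]=\tfrac12\big\|(I-\nabla^2)^{-1/2}\phi\,(\partial_x+P_m\partial_t)S_\lambda\big\|^2 .$$

By (3), $\nabla Z^*$ is parallel to $(1,-P^*)$. The symbol calculus therefore gives $J_\lambda=J+O(\lambda)$, uniformly on $C^\infty$-bounded sets of $m$, where

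$$J[m]=\iint\frac{w\,r(Z^*)^2}{1+P^{*2}}\,(P_m-P^*)^2\,dt\,dx,\qquad w=(\phi a)^2 .$$

Normalize the weight so that $w\le1$. The limit $J$ is defined and continuous on all of $\mathcal M$.

Along the true events, define the image depth and the slope error by

$$z(\sigma,x)=Z_m(T^*(\sigma,x),x),\qquad e(\sigma,x)=(P_m-P^*)(T^*(\sigma,x),x).$$

Then

$$J[m]=\iint B\,w\,r(\sigma)^2e^2\,d\sigma\,dx,\tag{4}$$

where $B=c(m^*(\sigma),P^*)/(1+P^{*2})$. I use only that $B$ is independent of $m$ and lies in $[1/C,C]$. So $B$ may also absorb a target-dependent amplitude factor with such bounds. For continuous $m$, comparing (3) for $m$ and for $m^*$ gives

$$c(m(z),P_m)\,dz=c(m^*(\sigma),P^*)\,d\sigma-e\,dx.\tag{5}$$

For comparison, here is why hyperbolic moveout permits no barriers. There $T^2=s^2+x^2s/\int_0^sm$, and $T$ is assumed to increase with $s$. Move $m$ along the line segment to $m^*$. Each value $T(s,x)$ then moves monotonically to its target, hence so does $Z(t,x)$, hence so does $P=(t^2-Z^2)/(tx)$. The objective is therefore nonincreasing along the segment, for every weight. No set of models that is convex in $v^2$ and contains the target can have a disconnected sublevel set.

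## A CYCLICALLY LAYERED TARGET

Fix $s_0\in(s_1,s_2)$. Let $m_{\rm b}$ be a smooth background with values in a compact subset of $(\underline m,\overline m)$, **not constant** on $(0,s_0)$. Put $\mu=m_{\rm b}(s_0)$.

Let $p_{\rm b}(x)$ and $w_{\rm b}(x)$ be the values of $P_{m_{\rm b}}$ and $w$ on the curve $t=T_{m_{\rm b}}(s_0,x)$. The inverse of $p_{\rm b}$ is $x_{\rm b}(p)=\hat x_{m_{\rm b}}(s_0,p)$, whose derivative lies in $[1/C,C]$.

Let $I_0<I_1<\dots<I_K$ be closed intervals in $(0,X)$, called *bands*. Let $G_j$ be the *gap* between $I_{j-1}$ and $I_j$. Assume that, for some $\nu>0$, every band and gap has length at least $\nu X$, and $w_{\rm b}\ge\nu$ on the bands. The *resistance* of a gap is

$$R_j=\frac1X\int_{G_j}\frac{dx}{w_{\rm b}(x)}\ \in(0,\infty].$$

Fix an integer $N\ge1$, the largest number of cycles to be skipped. Put $L=N+4$ and $\Theta=[-N-3,N+3]$. Choose two smooth cutoffs with values in $[0,1]$:

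- $\rho$ equals one on $\Theta$ and is supported in $[-L,L]$;
- $\psi$ equals one on $[-2L,2L]$ and is supported in $[-3L,3L]$.

For an integer $n\ge9L^2$ set

$$\gamma=n^{-1/2},\qquad F(\theta)=\psi(\theta)(\sin2\pi\theta+\gamma\theta),$$

so that $|F|\le2$. The drift $\gamma\theta$ makes successive cycles slightly different. Choose an amplitude $A$ with

$$0<A\le\gamma,\qquad \mu\pm2AX^{-2}\in(\underline m,\overline m).\tag{6}$$

The target and the envelope are

$$m^*(s)=m_{\rm b}(s)+\frac A{X^2}F\Big(\frac{s-s_0}\ell\Big),\qquad r(s)=\ell^{-1/2}\rho\Big(\frac{s-s_0}\ell\Big).\tag{7}$$

The period $\ell$ is small and is chosen last. It does not depend on $\lambda$, which has already been sent to zero. The constants in $O(\ell)$ and $O(\sqrt\ell)$ may depend on all choices made before $\ell$, but not on the trial model or the point of evaluation.

Write $\sigma=s_0+\ell\theta$ from now on. Since $\|m^*-m_{\rm b}\|_{L^1}=O(\ell)$, Lemma 1 shows that on the events with $|\theta|\le L$,

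$$P^*=p_{\rm b}(x)+O(\ell),\qquad w=w_{\rm b}(x)+O(\ell).\tag{8}$$

Choose points $x_j\in I_j$. For $m\in\mathcal M$ define

$$\zeta_j(\theta)=\frac{z(\sigma,x_j)-s_0}\ell,\qquad D_j[m]=\int_0^1(\zeta_j-\zeta_0)\,d\theta,\qquad Q[m]=\frac{\sqrt{XJ[m]}}\ell .$$

The *skip* $D_j$ is the displacement, in periods, of the image from band $j$ relative to the image from band $0$. It is continuous on $\mathcal M$. The quantity $Q$ is the normalized misfit.

## BARRIERS

**Key Lemma:** There is a constant $C_1$ such that, for all sufficiently small $\ell$, every $m\in\mathcal M$ and every $j$ with $|D_j[m]|<N+1$ satisfy

$$A\big(|\sin\pi D_j[m]|+\gamma|D_j[m]|\big)\le C_1\big(Q[m]+A^2\big).$$

**Proof of Key Lemma:** By density we may assume that $m$ is continuous. The left side is at most $C$, so we may also assume $Q\le1$. Put

$$\eta(\theta)=A^2+\frac1\ell\int_{I_0\cup I_j}|e(\sigma,x)|\,dx .$$

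By (4), (8) and the Cauchy–Schwarz inequality,

$$\bar\eta:=\int_\Theta\eta\,d\theta\le C(Q+A^2).\tag{9}$$

Let $u(\zeta)=X^2(m(s_0+\ell\zeta)-\mu)$ be the rescaled trial model, extended by zero above the surface. Then $|u|\le C$. The corresponding function for the target is $AF+O(\ell)$ on $\Theta$. Let $i$ be $0$ or $j$.

*Step 1: each trace gives an integral identity.* Fix $x\in I_i$ and put

$$q=\frac{p_{\rm b}(x)^2}{X^2(1-\mu p_{\rm b}(x)^2)},\qquad\text{so that}\qquad\frac{c(m,p_{\rm b})}{c(\mu,p_{\rm b})}=\sqrt{1-qu}.$$

The function $e(\sigma,\cdot)$ is bounded and Lipschitz, uniformly in $m$ and $\ell$. Hence $\sup_{I_i}e^2$ is at most a fixed multiple of $\int_{I_i}|e|\,dx\le\ell\eta$. By (9), $\int_\Theta|e(\sigma,x)|\,d\theta=O(\sqrt\ell)$.

Integrate (5) at fixed $x$ over $[\theta_1,\theta_2]\subset\Theta$, and divide by $\ell\,c(\mu,p_{\rm b})$. By (8) and the last estimate, replacing $P_m$ and $P^*$ by $p_{\rm b}$ costs $O(\sqrt\ell)$. This is less than $A^2$ for small $\ell$.

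The $dx$ component of (5) gives $|z(\sigma,x)-z(\sigma,x_i)|\le C\ell\eta(\theta)$. So we may replace the limits of integration by those at $x_i$. The result is

$$\left|\int_{\zeta_i(\theta_1)}^{\zeta_i(\theta_2)}f(u)\,d\zeta-\int_{\theta_1}^{\theta_2}f(AF)\,d\theta\right|\le C\big(\eta(\theta_1)+\eta(\theta_2)\big)\tag{10}$$

for $f(u)=\sqrt{1-qu}$.

*Step 2: three traces determine the layering.* As $x$ ranges over $I_i$, the number $q$ sweeps out an interval in $[0,C]$ of length at least $1/C$. Choose three values $q-\omega,q,q+\omega$ in it, with $\omega\ge1/C$. Call the corresponding square roots $g_-,g,g_+$.

Estimate (10) holds also for the combinations

$$f_2=2g-g_--g_+,\qquad f_1=(g_--g_+)/\omega,\qquad f_0=g+qf_1/2 .$$

The radicands lie in $[\underline c^2,\underline c^{-2}]$ over the whole range of $u$, which by (6) includes the values of $AF$. On that range, Taylor's formula gives

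$$|f_0-1|+|f_1-u|\le Cu^2,\qquad f_2=\frac{\omega^2u^2}{4(1-\tilde qu)^{3/2}}\in[u^2/C,\,Cu^2],$$

where $\tilde q$ is an intermediate value of $q$.

Use $f_2$ in (10). Since $\zeta_i$ is increasing and $\eta\ge A^2$, this bounds $\int u^2\,d\zeta$ between the same limits by $C(\eta(\theta_1)+\eta(\theta_2))$. Using $f_0$ and $f_1$ next, we find that (10) holds for $f(u)=1$ and for $f(u)=u$.

Let $U$ and $\Phi$ be antiderivatives of $u$ and $F$. Take one endpoint in (10) to be a minimum point of $\eta$ on $\Theta$. We obtain constants $d_i,\kappa_i$ such that, for all $\theta\in\Theta$,

$$|\zeta_i(\theta)-\theta-d_i|\le C\eta(\theta),\qquad|U(\zeta_i(\theta))-A\Phi(\theta)-\kappa_i|\le C\eta(\theta).$$

Since $|U'|\le C$, it follows that

$$|U(\theta+d_i)-A\Phi(\theta)-\kappa_i|\le C\eta(\theta).\tag{11}$$

*Step 3: the two copies must agree.* Put $d=d_j-d_0$. Then $|D_j-d|\le C\bar\eta$. If this bound exceeds one, the lemma follows from (9), because its left side is bounded. Otherwise $|d|\le N+2$, so $\theta+d\in\Theta$ for $\theta\in[0,1]$.

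Apply (11) with $i=j$ at $\theta$, and with $i=0$ at $\theta+d$. The same value of $U$ occurs in both. Subtracting and integrating gives

$$\int_0^1\big|A\Phi(\theta+d)-A\Phi(\theta)+\kappa_0-\kappa_j\big|\,d\theta\le C\bar\eta .$$

On this interval

$$\Phi(\theta+d)-\Phi(\theta)=\frac{\sin\pi d}\pi\,\sin(2\pi\theta+\pi d)+\gamma d\,\theta+\frac{\gamma d^2}2 .$$

The functions $1,\theta,\sin2\pi\theta,\cos2\pi\theta$ are linearly independent in $L^1(0,1)$. Therefore $A(|\sin\pi d|+\gamma|d|)\le C\bar\eta$. Replace $d$ by $D_j$ and use (9). **Q.E.D.**

## CYCLE-SKIPPED MODELS

The Key Lemma makes half-integer skips expensive. It remains to find cheap models with nearly integer skips. A perturbation $b\in C_0^\infty(0,s_0)$ of the background changes $\tau$ below its support, to first order, by

$$E_b(p)=-\frac{p^2}2\int\frac{b(s)\,ds}{\sqrt{1-m_{\rm b}(s)p^2}} .$$

**Lemma 2:** Every smooth function on $[0,\bar p]$ that vanishes near $0$ is a limit in $C^1$ of functions $E_b$.

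**Proof:** Put $y=p^2$. It suffices to show that the functions $\int b\,(1-m_{\rm b}y)^{-1/2}ds$ are dense in $C^1[0,\bar p^2]$. Let a continuous linear functional $\Lambda$ annihilate them all.

The function $\varsigma\mapsto\Lambda\big((1-\varsigma y)^{-1/2}\big)$ is holomorphic for $|\varsigma|<\bar p^{-2}$. Since $b$ is arbitrary, it vanishes on $m_{\rm b}((0,s_0))$, which is an interval of positive length. So it vanishes identically. Its Taylor coefficients are nonzero multiples of $\Lambda(1),\Lambda(y),\Lambda(y^2),\dots$, and polynomials are dense in $C^1$. Hence $\Lambda=0$. **Q.E.D.**

This lemma has no analogue for hyperbolic moveout, where the overburden acts only through its RMS velocity.

Assume now that the gaps have high resistance:

$$A^2R_j\ge n^2,\qquad j=1,\dots,K.\tag{12}$$

Divide $G_j$ into $n$ equal intervals. One of them, $G_j'$, has $X^{-1}\int_{G_j'}dx/w_{\rm b}\ge n/A^2$. There is then a smooth nondecreasing function $h_j$, equal to $0$ to the left of $G_j'$ and to $1$ to its right, with

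$$X\int w_{\rm b}\,h_j'^2\,dx\le2A^2/n.\tag{13}$$

To obtain it, take $h_j'$ proportional to $1/(w_{\rm b}+\varepsilon)$ on $G_j'$ with $\varepsilon$ small, and approximate in $L^2$ by smooth densities of compact support.

Put $\chi_j=h_j-h_{j+1}$, with $h_{K+1}=0$. Thus $\chi_j$ is one on $I_j$ and zero on the other bands. By Lemma 2, choose $b_j$ with

$$\big\|E_{b_j}(p)+\chi_j(x_{\rm b}(p))\,c(\mu,p)\big\|_{C^1}\le A^2 .$$

These choices do not involve $\ell$. For $k\in\{-N,\dots,N\}^K$ define

$$m_k=m^*+\ell\sum_jk_jb_j,\qquad\chi=\sum_jk_j\chi_j .$$

For small $\ell$, each $m_k$ is a smooth member of $\mathcal M$ and equals $m^*$ near the surface. We have $|\chi|\le N$, and $\chi$ takes integer values outside $G'=\bigcup G_j'$.

Fix a data point $(T^*(\sigma,x),x)$ with $|\theta|\le L$. I claim that $m_k$ images it near $s=\sigma+\ell\chi(x)$. Holding $s$ and $\sigma$ fixed, put

$$\Delta(p)=\frac{\tau_{m_k}(s,p)-\tau_{m^*}(\sigma,p)}\ell .$$

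For small $\ell$ the supports of the $b_j$ lie above the layering. Therefore

$$\Delta(p)=\big[\chi(x)-\chi(x_{\rm b}(p))\big]c(\mu,p)+\int_\theta^{\theta+\chi(x)}\big[c(\mu+AX^{-2}F,p)-c(\mu,p)\big]\,d\theta'+\text{error},$$

where the error has $C^1$ norm at most $CA^2+O(\ell)$.

For $i=1,2$ we have $|\partial_m^ic|+X|\partial_p\partial_m^ic|\le CX^{2i}$. So the integral, and $X$ times its $p$ derivative, are bounded by

$$CA\left|\int_\theta^{\theta+\chi(x)}F\right|+CA^2 .$$

The integral of $F$ is always at most $C$ in size. It is at most $C\gamma$ when $\chi(x)$ is an integer, because the sine then integrates to zero. Evaluate at $p=P^*$, and use (8) and $A\le\gamma$. For small $\ell$,

$$|\Delta|+X|\Delta'|\le C\big(X|\chi'(x)|+A\mathbf 1_{G'}(x)+\gamma A\big).$$

In the model $m_k$, the ray $(s,P^*)$ misses the data point by $-\ell\Delta'$ in offset and by $\ell(\Delta-P^*\Delta')$ in time. So (1) gives

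$$|z-\sigma-\ell\chi(x)|+X|e|\le C\ell\big(X|\chi'(x)|+A\mathbf 1_{G'}(x)+\gamma A\big).$$

Take $x=x_0,\dots,x_K$ to estimate the skips. Then square and integrate, using (4), (8), (13) and $|G'|\le X/n$. The two results are

$$|D_j[m_k]-k_j|\le C_2\gamma A,\qquad Q[m_k]\le C_2\gamma A.\tag{14}$$

Define disjoint open subsets of $\mathcal M$, and a level, by

$$\mathcal U_k=\{m:\ |D_j[m]-k_j|<\tfrac12\ \text{ for all }j\},\qquad\beta=\frac{A^2\ell^2}{4C_1^2X}.$$

Suppose that $A\le\gamma/(4C_1)$ and $C_2\gamma A<1/2$. Then $m_k\in\mathcal U_k$ by (14).

On the boundary of $\mathcal U_k$, some $D_j$ is a half-integer. The Key Lemma gives $Q\ge A/C_1-A^2\ge A/(2C_1)$ there.

Inside $\mathcal U_k$ with $k\ne0$, some $|D_j|$ exceeds $1/2$. The Key Lemma gives $Q\ge\gamma A/(2C_1)-A^2\ge\gamma A/(4C_1)$ there. This proves

**Theorem 1:** Let the background, weight and bands be as above. There is a constant $C_3$, depending only on the fixed numbers, $\nu$ and $N$, with the following property. Let $n>C_3$ and $A\le1/(C_3\sqrt n)$, and assume (6) and (12). Then for all sufficiently small $\ell$, the objective for the noise free data of (7) satisfies, for every $k\in\{-N,\dots,N\}^K$:

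- $J\ge\beta$ on the boundary of $\mathcal U_k$ in $\mathcal M$;
- the smooth model $m_k$ lies in $\mathcal U_k$, and $J[m_k]\le C_3\beta/n$;
- if $k\ne0$, then $J\ge\beta/(4n)$ throughout $\mathcal U_k$.

In particular, $\{J<\beta\}$ has at least $(2N+1)^K-1$ components on which $J$ is bounded away from its minimum value $J[m^*]=0$.

Every path from such an $m_k$ to the target must first raise the objective by a factor of at least $n/C_3$. This holds for paths of discontinuous models as well, so refining the parametrization cannot remove the barrier.

## DEAD TRACES, FINITE FREQUENCY, AND NOISE

Suppose that $w_{\rm b}$ vanishes at an offset $x_*$ between two offsets where it is positive. Since $w_{\rm b}$ is the square of a Lipschitz function, it is $O((x-x_*)^2)$. Choose a band on each side, with $\nu$ small enough. The gap then has infinite resistance, and (12) holds for every $A$ and $n$.

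So the number of minima and the ratio of barrier to floor may be arbitrarily large, while $\sup|m^*-m_{\rm b}|$ is arbitrarily small. The zero may come from a dead trace with a taper of any width, or from a surgical mute. It may also come from a sign change of $a$, if such amplitudes are admitted. With $K$ zeros separated by live bands, the number of minima grows exponentially in $K$.

Now let $\mathcal A\subset\mathcal M$ be any closed bounded subset of $C^\infty[0,t_2]$ containing the $m_k$. It is compact, and $J_\lambda\to J$ uniformly on it. Adding noise $E$ to the data changes $\sqrt{J_\lambda}$ by at most a fixed multiple of $\|E\|_{L^2}$, because the operator defining $J_\lambda$ is bounded on $L^2$ uniformly over $\mathcal A$. For small $\lambda$ and $\|E\|$, the minimum over $\mathcal A\cap\overline{\mathcal U_k}$ is therefore attained in the open set $\mathcal U_k$. This gives the

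**Corollary:** In the setting of Theorem 1, let $\lambda$ and $\|E\|$ be sufficiently small. Then for each $k\ne0$, the restriction of $J_\lambda$ to $\mathcal A$ has a local minimizer in $\mathcal U_k$ with value at least $\beta/(8n)$. The value at $m^*$ tends to zero with $\lambda$ and $\|E\|$.

These minimizers may touch the constraints that define $\mathcal A$. As shown earlier, however, constraints convex in $v^2$ create no barriers under hyperbolic moveout.

## THE THRESHOLD

Condition (12) is necessary up to a constant, in the following setting. Take two bands $I_0<I_1$ and the gap $G$ between them, each of length at least $\nu X$. Let $\varphi:[0,X]\to[0,1]$ be continuous and equal to one on the bands. Let it be nondecreasing to the left of $I_0$ and nonincreasing to the right of $I_1$. It is arbitrary on $G$. Assume

$$\nu\varphi(x)\le w(t,x)\le\varphi(x)\qquad\text{for }s_1\le t\le s_2/\underline c,\tag{15}$$

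and put $R=X^{-1}\int_Gdx/\varphi\ge\nu$. Let $\mathcal M_\delta$ consist of the models with values in a given closed subinterval of $[\underline m,\overline m]$ of length $\delta>0$.

Suppose first that $R$ is finite. Let $m^*\in\mathcal M_\delta$ be any smooth target, $r$ any envelope, and $m\in\mathcal M_\delta$ a continuous trial model. Write (4) as $J[m]=\|e\|^2$, which defines a seminorm independent of $m$. I construct a path from $m$ to $m^*$ along which $J$ exceeds $J[m]$ by arbitrarily little.

*Matching depths.* Fix $x_0\in I_0$ and put $\bar z(\sigma)=z(\sigma,x_0)$. By (5), $|\partial_xz|\le C|e|$. For $x$ in a band or in the gap, the Cauchy–Schwarz inequality gives

$$|z-\bar z|^2\le CXR\int_0^X\varphi e^2\,dx' .$$

For $x$ beyond the right endpoint $x_+$ of $I_1$, monotonicity gives $\varphi(x)\big(\int_{x_+}^x|e|\big)^2\le X\int\varphi e^2$. The left taper is treated in the same way. Integrating and using (15),

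$$\|z-\bar z\|\le CX\sqrt R\,\|e\|.\tag{16}$$

Also by (5), $\bar z'\in[1/C,C]$. Extend $\bar z$ to a map of $[0,\infty)$ onto itself with slopes in such an interval.

*The path.* Fix a mesh $\varepsilon>0$ and let $\alpha\in[0,1]$. Build $m^\alpha$ by stacking, for $i=0,1,2,\dots$, two slabs:

- the slab $[\bar z(i\varepsilon),\bar z((i+1)\varepsilon)]$ of $m$, with its thickness multiplied by $1-\alpha$;
- the slab $[i\varepsilon,(i+1)\varepsilon]$ of $m^*$, with its thickness multiplied by $\alpha$.

This is a continuous path in $\mathcal M_\delta$ from $m$ to $m^*$.

Fix a data point $(t,x)$ with $t=T^*(\sigma,x)$. Put $p=P_{m^\alpha}(t,x)$ and $e_\alpha=p-P^*$. Define

$$t'(\sigma')=\hat t_m(\bar z(\sigma'),p),\qquad t''(\sigma')=\hat t_{m^*}(\sigma',p).$$

Ray time and offset are additive over slabs, and each slab has thickness $O(\varepsilon)$. So for some $\sigma'$,

$$(1-\alpha)t'+\alpha t''=t+O(\varepsilon),\qquad(1-\alpha)\xi_m(t',p)+\alpha\,\xi_{m^*}(t'',p)=x+O(\varepsilon).\tag{17}$$

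By (2) and the mean value theorem,

$$\xi_m(t',p)-x=\kappa'(e_\alpha-e)+p\mu'(t'-t),\qquad\xi_{m^*}(t'',p)-x=\kappa''e_\alpha+p\mu''(t''-t),$$

with $\kappa',\kappa''\in[1/C,C]$ and $|\mu'-\mu''|\le\delta$. Substitution in (17) gives

$$\big[(1-\alpha)\kappa'+\alpha\kappa''\big]e_\alpha=(1-\alpha)\kappa'e+\alpha(1-\alpha)p(\mu'-\mu'')(t''-t')+O(\varepsilon).\tag{18}$$

To bound $t''-t'$, put $Y=|z-\bar z(\sigma)|+X|e|+X|e_\alpha|$. Since $|\partial_p\hat t|\le CX$, both $t'(\sigma)$ and $t''(\sigma)$ lie within $CY$ of $t$. Both functions have slopes in $[1/C,C]$. The first equation of (17) then gives $|\sigma'-\sigma|\le CY+O(\varepsilon)$. Hence $|t''-t'|\le CY+O(\varepsilon)$ at $\sigma'$.

Now (18) yields, for a constant $c_1\in(0,1]$,

$$|e_\alpha|\le(1-c_1\alpha)|e|+C\alpha\,\delta XY+O(\varepsilon).$$

Take seminorms and use (16) and $R\ge\nu$:

$$\|e_\alpha\|\le(1-c_1\alpha)\|e\|+C\alpha\,\delta X^2\sqrt R\,\big(\|e\|+\|e_\alpha\|\big)+O(\varepsilon).$$

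If $C\delta X^2\sqrt R\le c_1/4$, it follows that, uniformly in $\alpha$,

$$\sqrt{J[m^\alpha]}\le(1-c_1\alpha/2)\sqrt{J[m]}+O(\varepsilon).$$

So for small $\varepsilon$ the path stays in any given strict sublevel set containing $m$. A measurable trial model can first be joined to a nearby continuous one by a short line segment.

*The converse.* Apply Theorem 1 with $K=N=1$ and a fixed $n>C_3$. Choose the background with values in the middle third of the allowed interval, and take

$$A=\min\Big\{\frac{\delta X^2}7,\ \frac1{C_3\sqrt n}\Big\}\ \ge\ \frac{\delta X^2}C .$$

Then (6) holds, and all the $m_k$ lie in $\mathcal M_\delta$ for small $\ell$. By (15), $w_{\rm b}\ge\nu$ on the bands and $R_1\ge R$. So (12) holds once $\delta X^2\sqrt R$ exceeds a constant. Together the two arguments prove

**Theorem 2:** There are constants $0<c_*<C_*$, depending only on the fixed numbers and $\nu$, such that the following holds for every weight satisfying (15).

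- If $\delta X^2\sqrt R\le c_*$, then $\{m\in\mathcal M_\delta:J[m]<\beta\}$ is path connected for every smooth target in $\mathcal M_\delta$, every envelope supported in $[s_1,s_2]$, and every $\beta>0$.
- If $\delta X^2\sqrt R\ge C_*$, then for some such target, envelope and level, this set has a component on which $J$ is bounded away from zero.

For example, suppose the mute is lowered to a value $\phi_0$ over a fixed fraction of the spread. Then $\sqrt R$ is comparable to $1/\phi_0$. Barriers become possible when $\phi_0$ falls to the order of $\delta X^2$, that is, the relative velocity contrast times the square of the largest reflection angle.

## PARAMETRIZED MODELS

The paths of the last section need thin layers. If these are excluded by a parametrization, secondary minima can occur with no gap at all. The reason is the classical invariance of traveltime under rearrangement of layers (Gerver and Markushevich, 1966).

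Assume only that $w>0$ on $[s_1,s_2/\underline c]\times I$ for some offset interval $I$. Fix $s_0\in(s_1,s_2)$ and $\mu\in(\underline m,\overline m)$. Let $g_1,\dots,g_M$ be translates of a smooth nonnegative bump, with disjoint supports in $(s_1,s_0)$. Consider the models

$$m_y=\mu+\sum_jy_jg_j,$$

with $y$ in a small cube centered at the origin. The target is $m_{y^*}$, where $y^*$ is an interior point with distinct entries.

Take $r=r_1+\varepsilon r_2$. Here $r_1\ge0$ is nonzero and supported in $(s_0,s_2)$, and $r_2$ is an envelope positive on $(s_1,s_2)$.

Suppose that $J[m_y]=0$ and $r(\sigma)\ne0$. Then $e(\sigma,\cdot)=0$ on $I$, so $z$ is constant there by (5). Hence $\tau_{m_y}(z,p)=\tau_{m^*}(\sigma,p)$ on an interval of $p$. Both sides are analytic in $p$. Comparing Taylor coefficients at zero gives $z=\sigma$ and

$$\int_0^\sigma(m_y-\mu)^i\,ds=\int_0^\sigma(m^*-\mu)^i\,ds,\qquad i=1,2,\dots\tag{19}$$

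For $\varepsilon=0$, equation (19) says that $y$ and $y^*$ have the same power sums, so $y$ is a permutation of $y^*$. Conversely, a permutation leaves $\tau(\sigma,\cdot)$ unchanged for $\sigma>s_0$. Thus $J$ has exactly $M!$ zeros. Surround them by small disjoint closed balls, on whose boundaries $J$ is positive.

The objective depends continuously on $\varepsilon$, uniformly on the cube. So for small $\varepsilon>0$ its minimum over each ball is still attained in the interior. But now (19) holds for every $\sigma\in(s_1,s_2)$, and the case $i=1$ leaves $y^*$ as the only zero. This proves

**Theorem 3:** For every weight that is positive on $[s_1,s_2/\underline c]\times I$ for some offset interval $I$, and every $M$, there are an $M$-parameter affine family of smooth models, a target in that family, and an envelope with the following property. The restriction of $J$ to the family has at least $M!-1$ interior local minimizers with positive value.

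Two questions remain. The barrier in Theorem 1 is proportional to $\ell^2$, and the proof gives no explicit period $\ell$; it would be useful to know how large $\ell$ can be for a realistic survey. Theorem 2 also leaves open the range between $c_*$ and $C_*$, which may include strong contrasts recorded on a long spread with no gap.
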